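# An obstruction to saddle-points in the identification of discontinuous parameters from $L^2$ observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Zou proved that identifying a BV coefficient in an elliptic equation is equivalent to a saddle-point problem for an augmented Lagrangian, provided the data are fitted in the energy norm. We show that in two and three dimensions the equivalence fails for every Hilbert norm that dominates the $L^2$ norm and is compact relative to the $H^1$ norm, however large the penalty parameter $r$ is. For the $L^2$ norm and a smooth source, no saddle-point exists if the residual is of the order of the regularization parameter and a minimizer is close enough to a two-valued coefficient whose smooth interface satisfies a curvature condition at one point. For a class of inclusions this covers a whole ball of observations around the exact data. If these observations lie in $H^1$, the duality gap is at least of order $r^{-2}$. An example attains this order, and in it $4/3$ is the largest power of the constraint norm that restores a saddle-point. The gap persists on fine finite element meshes and prevents convergence of the Uzawa algorithm with exact minimization and fixed $r$.

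**Key words.** parameter identification, augmented Lagrangian, total variation, duality gap

**AMS subject classifications.** 35R30, 49N15, 49Q20, 65N30

## 1. Introduction

This paper examines how far the method of Chen and Zou [9] can be extended for recovering the coefficient $q$ in
$$-\nabla\cdot(q\nabla u)=f\ \text{ in }\Omega;\qquad u=0\ \text{ on }\partial\Omega$$
from an observation $z$ of $u$. Here $\Omega\subset\mathbb R^d$, $d=2$ or $3$, is a bounded Lipschitz domain and $f\in C^\infty(\bar\Omega)$.

Ito and Kunisch [14] applied augmented Lagrangians to smooth coefficients. Chen and Zou admitted discontinuous ones by penalizing the total variation and fitting the data in the energy $\frac12\int q|\nabla(v-z)|^2$. They obtained saddle-points for every penalty parameter, without any second-order assumption, and proved convergence of a finite element discretization and of an Uzawa algorithm.

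Their functional requires the gradient of the data, whereas one usually measures $u$ itself. The $L^2$ norm is mentioned as an alternative in [9, section 5], and augmented Lagrangians with observations of $u$ have been used in computations [7, 8, 17]. For the reduced problem, optimality conditions and a convergent trust-region method were recently given in [1]. We know of no result that decides whether the saddle-point theorem survives the change of norm. Loss of convexity does not decide it, because the augmentation is designed to compensate for nonconvexity [19].

To formulate the question, let $V=H_0^1(\Omega)$ with $(v,w)_V=(\nabla v,\nabla w)$. Write $TV(q)=\int_\Omega|Dq|$ and
$$K=\{q\in BV(\Omega);\ \alpha_1\le q\le\alpha_2\ \text{a.e.}\},\qquad 0<\alpha_1<\alpha_2 .$$
Let $Y$ be a Hilbert space with continuous inclusions $V\subset Y\subset L^2(\Omega)$. For $z\in Y$ and $\beta>0$ we minimize
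$$J(q,v)=\tfrac12\|v-z\|_Y^2+\beta\,TV(q)\tag{1.1}$$
over $K\times V$ subject to $e(q,v)=0$, where $e(q,v)\in V$ is given by
$$(e(q,v),\phi)_V=(q\nabla v,\nabla\phi)-(f,\phi)\qquad\forall\phi\in V.\tag{1.2}$$
Let $j^*$ be the minimum value. For $r\ge0$, the augmented Lagrangian and its duality gap are
$$\mathcal L_r(q,v;\mu)=J(q,v)+(\mu,e(q,v))_V+\frac r2\|e(q,v)\|_V^2,\tag{1.3}$$
$$G(r)=j^*-\sup_{\mu\in V}\ \inf_{K\times V}\mathcal L_r(\cdot,\cdot;\mu)\ \ge 0.\tag{1.4}$$
A triple $(q^*,v^*;\lambda^*)$ is a saddle-point if
$$\mathcal L_r(q^*,v^*;\mu)\le\mathcal L_r(q^*,v^*;\lambda^*)\le\mathcal L_r(q,v;\lambda^*)\qquad\forall(q,v,\mu)\in K\times V\times V.$$
In that case $(q^*,v^*)$ is a minimizer and $G(r)=0$. This setting differs from that of [9] only in the first term of (1.1).

Our first main result, Theorem 3.1, concerns $Y=L^2(\Omega)$ and a two-valued coefficient $q^\dagger$ with a smooth interface. It assumes that the mean curvature is nonzero at one critical point of the potential restricted to the interface. If a minimizer has residual $O(\beta)$ and is close enough to $q^\dagger$, then $G(r)>0$ for every $r$. No regularity of the minimizer is assumed, and $\alpha_2/\alpha_1$ is arbitrary.

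In section 4 we verify these hypotheses for a class of poorly conducting inclusions, for all small $\beta$ and all noise of size $O(\beta)$. For the same class we construct counterexamples for every $Y$ in which $V$ is compactly embedded, such as $H^t(\Omega)$ with $0\le t<1$. We then show that the compactness condition and our lower bound for the gap are sharp for these examples. Section 5 treats finite elements and the Uzawa algorithm.

The mechanism is as follows. Moving an optimal interface by a distance $s$ changes the $L^2$ objective by $o(s)$. If the adjoint flux crosses the interface, the adjoint state moves by order $\sqrt s$ in $V$. No quadratic penalty can reconcile these two orders. Most of the work lies in proving the second one for an unknown BV minimizer, which could a priori have a diffuse transition layer.

Several ingredients come from earlier work. The failure of $H^1$ differentiability under the motion of an interface is known in shape calculus [12, 18]. Chambolle and Łasica [6] used one-sided inner variations to study jumps in denoising. Level sets of total variation minimizers were treated as sets of prescribed curvature in [5, 13]. The coupling of energy decay with flatness goes back to optimal design with perimeter penalization [2, 16].

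We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. The positive constants $c$ and $C$ may change from line to line, and they never depend on $r$.

## 2. The continuous saddle-point problem

We first express the gap through the adjoint state and then collect the formulas for moving a coefficient.

Let $R(q)g\in V$ solve $-\nabla\cdot(q\nabla w)=g$, and put $u(q)=R(q)f$ and $j(q)=J(q,u(q))$. For $q_k,q\in K$, the energy estimate and dominated convergence give
$$q_k\to q\text{ in }L^1,\quad g_k\rightharpoonup g\text{ in }L^2\quad\Longrightarrow\quad R(q_k)g_k\to R(q)g\text{ in }V.\tag{2.1}$$
By compactness in BV, $j$ therefore attains its minimum $j^*$ on $K$. Define the adjoint state $\lambda(q)\in V$ by
$$(q\nabla\lambda(q),\nabla\phi)=(z-u(q),\phi)_Y\qquad\forall\phi\in V.$$
For fixed $q$, the map $v\mapsto e=e(q,v)$ is an affine bijection of $V$, and $(q\nabla(v-u(q)),\nabla\phi)=(e,\phi)_V$. Expanding the square in (1.1) gives
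$$\mathcal L_r(q,v;\mu)=j(q)+(\mu-\lambda(q),e)_V+\tfrac12\|v-u(q)\|_Y^2+\tfrac r2\|e\|_V^2 .\tag{2.2}$$
Moreover, $\|v-u(q)\|_Y^2\le C_0\|e\|_V^2$, where $C_0>0$ depends only on $\alpha_1$ and $Y$. The next lemma is a concrete form of the quadratic stability criterion of [19].

**Lemma 2.1.** *Let $q^*$ minimize $j$, and put $D(q)=\|\lambda(q)-\lambda(q^*)\|_V$. Then*
$$\sup_{q\in K}\Big\{\frac{D(q)^2}{8(r+C_0)}-(j(q)-j^*)\Big\}\le G(r)\le\sup_{q\in K}\Big\{\frac{D(q)^2}{2r}-(j(q)-j^*)\Big\},\tag{2.3}$$
*where $r>0$ in the upper bound. If the upper bound is zero, then $(q^*,u(q^*);\lambda(q^*))$ is a saddle-point.*

*Proof.* Minimizing (2.2) over $e$ yields
$$j(q)-\frac{\|\mu-\lambda(q)\|_V^2}{2r}\le\inf_{v}\mathcal L_r(q,v;\mu)\le j(q)-\frac{\|\mu-\lambda(q)\|_V^2}{2(r+C_0)}.$$
Every $\mu$ lies at distance at least $D(q)/2$ from one of $\lambda(q)$ and $\lambda(q^*)$. The right inequality therefore gives the lower bound. The left inequality with $\mu=\lambda(q^*)$ gives the other assertions. ∎

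For $X\in C_c^\infty(\Omega)^d$ with flow $\Theta_s$, we write $q^s=q\circ\Theta_{-s}$. Given $g,\tilde g\in L^2(\Omega)$, let $w=R(q)g$ and $\tilde w=R(q)\tilde g$, and set
$$\mathcal B_X(q;g,\tilde g)=\int_\Omega\Big\{q\nabla w\cdot(DX+DX^T-(\operatorname{div}X)I)\nabla\tilde w-g\,X\cdot\nabla\tilde w-\tilde g\,X\cdot\nabla w\Big\}dx .$$
This expression is continuous under the convergences in (2.1). With $\nu=Dq/|Dq|$, the usual first variation formula reads
$$|TV(q^s)-TV(q)-s\mathcal P_X(q)|\le Cs^2\,TV(q),\qquad \mathcal P_X(q)=\int_\Omega(\operatorname{div}X-\nu\cdot DX\,\nu)|Dq| .\tag{2.4}$$

**Lemma 2.2.** *Let $q\in K$ and $g,\tilde g\in L^2(\Omega)$.*

(a) *The map $s\mapsto R(q^s)g$ is differentiable in $L^2(\Omega)$ at $s=0$, and*
$$(\tilde g,R(q^s)g-w)=\int_\Omega(q-q^s)\nabla R(q^s)g\cdot\nabla\tilde w\,dx=s\,\mathcal B_X(q;g,\tilde g)+o(s).\tag{2.5}$$
*The remainder is $O(s^2)$ if $g=f$ and $\tilde g\in H^1(\Omega)$.*

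(b) *If $Y=L^2(\Omega)$ and $q$ minimizes $j$, then*
$$\mathcal P_X(q)=\mathcal B_X\big(q;f,(z-u(q))/\beta\big)\tag{2.6}$$
*and $j(q^s)-j^*=o(s)$. If also $z\in H^1(\Omega)$, then $j(q^s)-j^*=O(s^2)$.*

*Proof.* The function $\hat w_s=(R(q^s)g)\circ\Theta_s$ satisfies
$$(qM_s\nabla\hat w_s,\nabla\phi)=(g,\phi\circ\Theta_{-s})=:\langle g_s,\phi\rangle,\qquad M_s=\det D\Theta_s\,D\Theta_s^{-1}D\Theta_s^{-T}.$$
The operators $\phi\mapsto(\phi\circ\Theta_{-s}-\phi)/s$ are uniformly bounded from $V$ to $L^2$ and converge pointwise to $-X\cdot\nabla$. By approximating $g$ with smooth functions, we see that $g_s$ is Lipschitz and differentiable in $V^*$. Hence $\hat w_s$ is differentiable in $V$, and $\hat w_s\circ\Theta_{-s}$ is differentiable in $L^2$.

Differentiating the equation and testing with $\tilde w$ identifies the derivative as $\mathcal B_X$. The first equality in (2.5) follows from the weak equations.

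If $g=f$, then $\hat w_s$ is smooth in $s$. If $\tilde g\in H^1$, then $\partial_s\tilde g_s=(\operatorname{div}(\tilde gX))_s$ is Lipschitz in $V^*$. Thus $(\tilde g,u(q^s))=\langle\tilde g_s,\hat w_s\rangle$ is of class $C^{1,1}$, which proves (a).

Finally, $\|u(q^s)\|^2=\int\hat w_s^2\det D\Theta_s$ is smooth in $s$. By (a) and (2.4), $j(q^s)$ is differentiable at $0$, with remainder $O(s^2)$ if $z\in H^1$. Its derivative vanishes at a minimizer, and (b) follows. ∎

## 3. Nonexistence of saddle-points near an interface

Let $\omega\Subset\Omega$ be a nonempty open set with smooth boundary $\Sigma$. Let $q^\dagger\in K$ take one value in $\omega$ and another outside. We call these values $a<b$, in whichever order they occur, and put $u^\dagger=u(q^\dagger)$.

Let $\rho$ be the signed distance to $\Sigma$, positive where $q^\dagger=b$. Set $n=\nabla\rho$, $H=\Delta\rho|_\Sigma$ and $\mathcal N_\delta=\{|\rho|<\delta\}$. All collars $\mathcal N_\delta$ below are compactly contained in a fixed tubular neighborhood of $\Sigma$ in $\Omega$. Functions on $\Sigma$ are extended to be constant along the normals. We write $\nabla_\Sigma$ and $D_\Sigma$ for the part of a derivative orthogonal to $n$.

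By standard regularity for transmission problems, $w=R(q^\dagger)g$ with $g\in L^2$ is of class $H^2$ up to $\Sigma$ from either side. It is smooth up to $\Sigma$ if $g$ is smooth. Hence
$$T_w=\nabla_\Sigma w,\qquad N_w=q^\dagger\partial_nw$$
have traces in $L^2(\Sigma)$, which agree on the two sides. For $w=u^\dagger$ we write $T_u$ and $N_u$. On each side of $\Sigma$, the integrand of $\mathcal B_X$ is the divergence of
$$q^\dagger\{(X\cdot\nabla\tilde w)\nabla w+(X\cdot\nabla w)\nabla\tilde w-(\nabla w\cdot\nabla\tilde w)X\}.$$
This gives the Hadamard formula
$$\mathcal B_X(q^\dagger;g,\tilde g)=(b-a)\int_\Sigma\Big(T_w\cdot T_{\tilde w}+\frac{N_wN_{\tilde w}}{ab}\Big)X\cdot n .\tag{3.1}$$

We can now state our first main result.

**Theorem 3.1.** *Let $Y=L^2(\Omega)$, and suppose that $H(x_0)\ne0$ at some critical point $x_0$ of $u^\dagger|_\Sigma$. For every $M>0$ there is an $\varepsilon>0$ with the following property. If $z\in L^2(\Omega)$, $\beta>0$, and some minimizer $q^*$ of $j$ satisfies*
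$$\|q^*-q^\dagger\|_{L^1(\Omega)}\le\varepsilon,\qquad\|u(q^*)-z\|\le M\beta,\tag{3.2}$$
*then $G(r)>0$ for all $r\ge0$, so no $\mathcal L_r$ has a saddle-point. If also $z\in H^1(\Omega)$, then*
$$G(r)\ge c(1+r)^{-2}\qquad\forall r\ge0,\tag{3.3}$$
*where $c$ may depend on $z$ and $\beta$.*

The function $u^\dagger|_\Sigma$ has a maximum, so the curvature condition holds whenever $H$ does not vanish. The theorem shows in particular that $q^\dagger$ itself is not the coefficient of a saddle-point for any $z$, $\beta$ and $r$.

Three lemmas are needed for the proof. For $\eta\in L^1(\Omega)$, call $q\in K$ *$\eta$-minimal* if it minimizes $TV(q)+\int q\eta$ over $K$. By the coarea formula, this functional equals a constant plus
$$\int_{\alpha_1}^{\alpha_2}\Big\{\operatorname{Per}(\{q<t\};\Omega)-\int_{\{q<t\}}\eta\Big\}dt .$$
Since $K$ contains the two-valued functions, almost every set $\{q<t\}$ of an $\eta$-minimal $q$ minimizes $\operatorname{Per}(E;\Omega)-\int_E\eta$.

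Let $\psi(t)=\min\{\max\{t,t_1\},t_2\}$ be a truncation, with $\alpha_1\le t_1<t_2\le\alpha_2$. Integrating the minimality of the level sets over $(t_1,t_2)$ gives
$$\int_\Omega(\psi(q)-\psi(\hat q))\,\eta\,dx\le TV(\psi(\hat q))-TV(\psi(q))\qquad\forall\hat q\in K.\tag{3.4}$$

**Lemma 3.2.** *There are $\theta\in(0,1)$, $L\ge1$ and $C$, depending only on $d,\alpha_1,\alpha_2$, with the following property. Suppose that $q$ is $\eta$-minimal, $B_{L\ell}(x)\subset\Omega$, and $\int_{B_{L\ell}(x)}|\eta|\le\ell^{d-1}/L$. Then for every $g\in L^2(\Omega)$, the function $w=R(q)g$ satisfies*
$$\int_{B_{\theta\ell}(x)}|\nabla w|^2\le\tfrac12\theta^{d-1/2}\int_{B_\ell(x)}|\nabla w|^2+C\ell^2\int_{B_\ell(x)}g^2 .$$

*Proof.* Suppose first that a measurable coefficient with values in $[\alpha_1,\alpha_2]$ depends on only one Cartesian variable. Solutions of the homogeneous equation in $B_1$ then satisfy $\sup_{B_{1/2}}|\nabla w|^2\le C\int_{B_1}|\nabla w|^2$; see [10]. Fix $\theta\le1/2$ so that these solutions obey
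$$\int_{B_\theta}|\nabla w|^2\le\tfrac1{16}\theta^{d-1/2}\int_{B_1}|\nabla w|^2.\tag{3.5}$$

We claim that for some $L$ the hypotheses imply the scaled version of (3.5), with $1/8$ in place of $1/16$, for all solutions of $\nabla\cdot(q\nabla w)=0$ in $B_\ell(x)$.

Otherwise, rescaling gives coefficients $q_L$ on $B_L$, $L=1,2,\dots$, and solutions $w_L$ in $B_1$ that violate this bound. We normalize $w_L$ to have mean zero and $\int_{B_1}|\nabla w_L|^2=1$. No compactly supported modification lowers the total variation of $q_L$ by more than $\alpha_2/L$, since any modification can first be truncated to $[\alpha_1,\alpha_2]$.

Comparison with constants bounds $q_L$ in $BV_{loc}$. By the usual compactness argument for minimizers, a subsequence converges in $L^1_{loc}$ to a function of least gradient in $\mathbb R^d$. Its level sets minimize perimeter in $\mathbb R^d$ [4]. As $d\le7$, each of them is empty, the whole space, or a half-space [11, Chapter 17]. Nested half-spaces are parallel, so the limit depends on one variable.

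A subsequence of $w_L$ converges weakly to a solution for this limit coefficient. Caccioppoli's inequality for the difference shows that the convergence is strong in $H^1_{loc}(B_1)$. This contradicts (3.5) and proves the claim.

For general $g$, subtract from $w$ the solution $w_1\in H_0^1(B_\ell(x))$ of the same equation. It satisfies $\int|\nabla w_1|^2\le C\ell^2\int_{B_\ell(x)} g^2$, and the claim applied to $w-w_1$ gives the result. ∎

**Lemma 3.3.** *Let $q_k\to q^\dagger$ in $L^1$ and $g_k\rightharpoonup g$ in $L^2$. Suppose that $q_k\in K$ is $\eta_k$-minimal for $\eta_k=\nabla u(q_k)\cdot\nabla R(q_k)g_k$. Then $TV(\psi(q_k))\to TV(\psi(q^\dagger))$ for every truncation $\psi$. Moreover, there is a $\delta>0$ such that, for all large $k$,*
$$n\cdot Dq_k\ge\tfrac12|Dq_k|\quad\text{in }\mathcal N_\delta.\tag{3.6}$$

*Proof.* By (2.1), $\eta_k$ converges in $L^1$. The first assertion follows from (3.4) with $\hat q=q^\dagger$ and from lower semicontinuity.

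Put $p_k=R(q_k)g_k$ and $p=R(q^\dagger)g$. For a small fixed $\ell_0\le1$, $x\in\mathcal N_{\ell_0}$ and $\ell\le\ell_0$, define
$$\mathcal E_k(x,\ell)=\ell^{1/2-d}\int_{B_\ell(x)}|\nabla u(q_k)|^2+\ell^{1-d}\int_{B_\ell(x)}|\nabla p_k|^2 .$$
Then $\int_{B_\ell(x)}|\eta_k|\le\mathcal E_k(x,\ell)\,\ell^{d-3/4}$. Since $f$ is bounded, $\|g_k\|\le C$ and $d\le3$, we have
$$\mathcal E_k(x,\theta\ell)\le\tfrac12\mathcal E_k(x,\ell)+C_1$$
whenever Lemma 3.2 applies at the scale $\ell$.

Near $\Sigma$ we have $\nabla u^\dagger\in L^\infty$ and $\nabla p\in L^6$. We may therefore fix $\Lambda\ge2C_1$ so that the analogue of $\mathcal E_k$ for $(u^\dagger,p)$ never exceeds $\Lambda/2$. Choose $\ell_1\le\ell_0/L$ with $\Lambda L^{d-3/4}\ell_1^{1/4}\le1/L$.

By (2.1), for large $k$ we have $\mathcal E_k\le\Lambda$ for all $x\in\mathcal N_{\ell_0}$ and $\ell\in[\theta\ell_1,L\ell_1]$. If this bound holds on $[\theta^i\ell_1,L\ell_1]$, then Lemma 3.2 applies for $\ell\in[\theta^i\ell_1,\ell_1]$ and extends it to $[\theta^{i+1}\ell_1,L\ell_1]$. Hence it holds for all $\ell\le L\ell_1$. Almost every level set $E=\{q_k<t\}$ thus satisfies
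$$\operatorname{Per}(E;B_\ell(x))\le\operatorname{Per}(F;B_\ell(x))+\Lambda\ell^{d-1+1/4}\quad\text{if }E\triangle F\Subset B_\ell(x).$$

We use Tamanini's theory of sets satisfying such an inequality with fixed constants [20]. For $d\le7$ it gives the following facts:

- The sets have $C^1$ boundaries.
- Every sequence $E_i$ of such sets has a subsequence converging in $L^1_{loc}$ to another such set $E$.
- Along this subsequence, if $x_i\in\partial E_i$ tends to an interior point $x$ of the region, then $x\in\partial E$ and the outer normals satisfy $\nu_{E_i}(x_i)\to\nu_E(x)$.

Suppose that (3.6) fails for every $\delta$. By the coarea formula there are $k_i\to\infty$, $t_i\to t$, sets $E_i=\{q_{k_i}<t_i\}$ as above, and points $x_i\in\partial E_i$, such that $x_i\to x\in\Sigma$ and $\nu_{E_i}(x_i)\cdot n(x_i)<1/2$.

Near $\Sigma$, the limit set $E$ is contained in $\{\rho<0\}$ if $t<b$, and it contains $\{\rho<0\}$ if $t>a$. At least one of these cases occurs. Thus $\partial E$ touches $\Sigma$ at $x$ with $\nu_E(x)=n(x)$, which contradicts the convergence of the normals. ∎

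The last lemma describes the gradients in the layer swept out when $q_k$ is moved. Assume that $q_k\in K$, $q_k\to q^\dagger$ in $L^1$, and (3.6) holds. Fix
$$X=\vartheta(\rho)n,\qquad\vartheta\in C_c^\infty(-\delta,\delta),\quad0\le\vartheta\le1,\quad\vartheta=1\text{ on }[-\delta/2,\delta/2].\tag{3.7}$$
Let $0<s_k\to0$ and $\varphi\in C^\infty(\Sigma)$ with $0\le\varphi\le1$. Denote by $q_k'$ and $\hat q_k$ the transports of $q_k$ for time $s_k$ by the flows of $X$ and $\varphi X$, respectively.

By (3.6), $q_k$ is nondecreasing along almost every normal segment. Hence $q_k'\le\hat q_k\le q_k$. Integration along the normals shows that the nonnegative measures
$$d\sigma_k=s_k^{-1}(q_k-q_k')\,dx$$
satisfy $\int|F|\,d\sigma_k\le C\|F\|_{L^1(\Sigma)}$ for $F\in L^1(\Sigma)$. Such an $F$ is invariant under both flows. For Lipschitz $\Psi$, a change of variables therefore gives
$$\frac1{s_k}\int F\,(\Psi(q_k)-\Psi(\hat q_k))\,dx\to-\int F\,\Psi(q^\dagger)\operatorname{div}(\varphi X)\,dx=(\Psi(b)-\Psi(a))\int_\Sigma\varphi F.\tag{3.8}$$
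In the same way, $\int\phi\,d\sigma_k\to(b-a)\int_\Sigma\phi$ for every smooth $\phi$. In particular, the measures $\sigma_k$ concentrate on $\Sigma$.

**Lemma 3.4.** *Assume in addition that $TV(q_k)\to TV(q^\dagger)$. Let $g_k\rightharpoonup g$ in $L^2$ and $w=R(q^\dagger)g$. There are positive numbers $\bar s_k\to0$ such that, whenever $0<s_k\le\bar s_k$, the functions $w_k=R(q_k)g_k$ and $w_k'=R(q_k')g_k$ satisfy*
$$\int\Big|\nabla w_k-T_w-\frac{N_w}{q_k}n\Big|^2d\sigma_k\to0,\tag{3.9}$$
$$\frac1{s_k}\int_\Omega\Big|\nabla(w_k'-w_k)-\Big(\frac1{q_k'}-\frac1{q_k}\Big)N_wn\Big|^2dx\to0.\tag{3.10}$$

*Proof.* We abbreviate $q_k,q_k',\nabla w_k,\nabla w_k',T_w,N_w$ by $q,q',\xi,\xi',T,N$. Using (2.5), choose $\bar s_k\le1/k$ so that $\int\xi\cdot\xi'\,d\sigma_k$ differs from $\mathcal B_X(q_k;g_k,g_k)$ by at most $1/k$. By (3.1),
$$\int\xi\cdot\xi'\,d\sigma_k\to B:=(b-a)\int_\Sigma\Big(|T|^2+\frac{N^2}{ab}\Big).\tag{3.11}$$
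We shall twice use the algebraic identity
$$(q-q')|\xi|^2+q'|\xi-\xi'|^2=(q-q')\,\xi\cdot\xi'+(q\xi-q'\xi')\cdot(\xi-\xi').\tag{3.12}$$
Its last term has integral zero, because $w_k$ and $w_k'$ have the same source. It follows from (3.11) that $\xi$ and $\xi'$ are bounded in $L^2(\sigma_k)$.

We next find their weak limits. For a smooth increasing $\Psi$ put
$$Q_k=\frac1{s_k}\int_0^{s_k}\Psi(q_k^s)\,ds .$$
Then $Q_k\to\Psi(q^\dagger)$ in $L^2$. In $\mathcal N_{\delta/4}$ the flow is a shift along the normals, so (3.6) gives there
$$\partial_nQ_k=\frac{\Psi(q)-\Psi(q')}{s_k},\qquad|\nabla_\Sigma Q_k|\le C\,\partial_nQ_k .$$
Reshetnyak's continuity theorem [3, Theorem 2.39] gives $\int_{\mathcal N_\delta}|D_\Sigma q_k|\to0$. Hence $\int_{\mathcal N_{\delta/4}}|\nabla_\Sigma Q_k|\to0$, and by Schwarz's inequality
$$\int_{\mathcal N_{\delta/4}}(|\xi|+|\xi'|)\,|\nabla_\Sigma Q_k|\,dx\to0.\tag{3.13}$$

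Let $\phi$ be a smooth function and $\Xi$ a smooth field orthogonal to $n$, both compactly supported in $\mathcal N_{\delta/4}$. Let $Z_k$ be either of the fields
$$\phi\,q\xi,\qquad(\Xi\cdot\xi)\,n-(n\cdot\xi)\,\Xi .$$
The divergence of the second field contains no second derivatives of $w_k$, by antisymmetry. In both cases, therefore, $Z_k\to Z$ and $\operatorname{div}Z_k\rightharpoonup\operatorname{div}Z$ in $L^2$, where $Z$ is the corresponding field for $(q^\dagger,w)$. Consequently
$$\int Z_k\cdot\nabla Q_k\,dx=-\int Q_k\operatorname{div}Z_k\,dx\to(\Psi(b)-\Psi(a))\int_\Sigma Z\cdot n .$$
The same holds with $(q',\xi')$ in place of $(q,\xi)$ in $Z_k$.

Take $\Psi(t)=-1/t$ for the first field and $\Psi(t)=t$ for the second, and discard the tangential derivatives by (3.13). The bounds in $L^2(\sigma_k)$ and the concentration of $\sigma_k$ allow us to replace $\phi$ and $\Xi$ by $N$ and $T$, using approximation in $L^2(\Sigma)$. We obtain
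$$\int N\frac{\xi\cdot n}{q'}\,d\sigma_k,\ \int N\frac{\xi'\cdot n}{q}\,d\sigma_k\to\frac{b-a}{ab}\int_\Sigma N^2,\qquad\int T\cdot\xi\,d\sigma_k,\ \int T\cdot\xi'\,d\sigma_k\to(b-a)\int_\Sigma|T|^2.\tag{3.14}$$

Put $W=T+Nn/q$ and $W'=T+Nn/q'$ in $\mathcal N_\delta$, and extend both by zero. By (3.11), (3.14) and (3.8), the $\sigma_k$-integrals of $\xi\cdot\xi'$, $\xi\cdot W'$, $\xi'\cdot W$ and $W\cdot W'$ all tend to $B$. Thus $\tilde\xi=\xi-W$ and $\tilde\xi'=\xi'-W'$ satisfy $\int\tilde\xi\cdot\tilde\xi'\,d\sigma_k\to0$. Also, by (3.14),
$$\frac1{s_k}\int(q\tilde\xi-q'\tilde\xi')\cdot(\tilde\xi-\tilde\xi')\,dx=\int\Big\{N\Big(\frac{\xi\cdot n}{q'}-\frac{\xi'\cdot n}{q}\Big)-T\cdot(\xi-\xi')\Big\}d\sigma_k\to0 .$$
The identity (3.12), applied to $\tilde\xi$ and $\tilde\xi'$, now yields (3.9) and (3.10). ∎

*Proof of Theorem 3.1.* We shall find an $\varepsilon$ such that (3.2) implies, for some field $X$,
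$$\liminf_{s\downarrow0}\frac1s\big\|R((q^*)^s)g^*-R(q^*)g^*\big\|_V^2>0,\qquad g^*=\frac{z-u(q^*)}\beta.\tag{3.15}$$
This is sufficient. Indeed, Lemma 2.2(a) gives $\lambda((q^*)^s)=\beta R((q^*)^s)g^*+O(s)$ in $V$. By Lemma 2.1, for all small $s>0$,
$$G(r)\ge\frac{cs}{r+C_0}-\big(j((q^*)^s)-j^*\big).$$
By Lemma 2.2(b), the right side is positive if $s$ is small enough. If $z\in H^1$, we take $s$ to be a small fixed multiple of $1/(r+C_0)$ and obtain (3.3).

Suppose that no such $\varepsilon$ exists. Then there are data $(z_k,\beta_k)$ and minimizers $q_k\to q^\dagger$ in $L^1$ for which (3.15) fails for every $X$, while $g_k=(z_k-u(q_k))/\beta_k$ is bounded in $L^2$. We may assume that $g_k\rightharpoonup g$. Put
$$p_k=R(q_k)g_k,\qquad p=R(q^\dagger)g,\qquad\eta_k=\nabla u(q_k)\cdot\nabla p_k .$$
The derivative of the data term at $q_k$ in the direction $q-q_k$ is $\beta_k\int(q-q_k)\eta_k$. Since $TV$ and $K$ are convex, $q_k$ is $\eta_k$-minimal, and Lemma 3.3 applies.

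Take $X$ from (3.7). Apply Lemma 3.4 to the sources $f$ and $g_k$, with a common $s_k$ chosen so that also
$$s_k^{-1}\|R(q_k')g_k-p_k\|_V^2\to0 .$$
Then (3.10) gives $s_k^{-1}\int N_p^2(q_k-q_k')^2\to0$. By Schwarz's inequality,
$$\frac1{s_k}\int|N_uN_p|\,(q_k-q_k')^2\,dx\to0.\tag{3.16}$$
Furthermore, (3.9) gives
$$\int\Big|\eta_k-T_u\cdot T_p-\frac{N_uN_p}{q_k^2}\Big|\,d\sigma_k\to0.\tag{3.17}$$

Let $\psi$ be the truncation at levels $a\le t_1<t_2\le b$. Insert $\hat q_k$ into (3.4) and divide by $s_k$. By (2.4), Lemma 3.3 and Reshetnyak's theorem, the right side tends to $(t_2-t_1)\int_\Sigma\varphi H$.

For the left side, choose $\Psi$ with $\Psi'(t)=\psi'(t)/t^2$. Then
$$\Big|\frac{\psi(q_k)-\psi(\hat q_k)}{q_k^2}-\big(\Psi(q_k)-\Psi(\hat q_k)\big)\Big|\le C(q_k-q_k')^2,\qquad\Psi(b)-\Psi(a)=\frac{t_2-t_1}{t_1t_2}.$$
Using (3.17), (3.16) and (3.8), we arrive at
$$\int_\Sigma\varphi\Big(T_u\cdot T_p+\frac{N_uN_p}{t_1t_2}\Big)\le\int_\Sigma\varphi H .$$
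On the other hand, passing to the limit in (2.6) for the field $\varphi X$ and using (3.1) gives
$$\int_\Sigma\varphi\Big(T_u\cdot T_p+\frac{N_uN_p}{ab}\Big)=\int_\Sigma\varphi H .$$
The product $t_1t_2$ takes values on both sides of $ab$, and $\varphi$ is arbitrary. Hence $N_uN_p=0$ and $H=T_u\cdot T_p$ a.e. on $\Sigma$.

Finally, $|T_u(x)|\le C|x-x_0|$ and $H(x_0)\neq0$, so $|T_p(x)|\ge c/|x-x_0|$ a.e. near $x_0$. Since $\dim\Sigma\le2$, this contradicts $T_p\in L^2(\Sigma)$. ∎

## 4. Examples and sharpness

Theorem 3.1 does not assert that minimizers satisfying (3.2) exist. We now give a class of coefficients for which they do. In this section $\Sigma$ is connected, $q^\dagger=\alpha_1$ in $\omega$, $q^\dagger=\alpha_2$ outside, and
$$H>0,\qquad u^\dagger\text{ is constant},\qquad N_u\ne0\qquad\text{everywhere on }\Sigma.\tag{4.1}$$

*Example 1.* Let $\Omega$ be a ball centered at the origin, $\omega$ a concentric ball, and $f=1$. Then $q^\dagger\nabla u^\dagger=-x/d$, and (4.1) holds.

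*Example 2.* Let $\Omega$ be arbitrary, and let $\Sigma$ be connected with $H>0$. Choose $U\in C_c^\infty(\Omega)$ equal to $\rho$ near $\Sigma$, and put $f=-\Delta U$. Then $u^\dagger=U/q^\dagger$, and (4.1) holds.

The first theorem shows that saddle-points are absent on a whole ball of data, even though the regularized solutions converge.

**Theorem 4.1.** *Assume (4.1) and let $Y=L^2(\Omega)$. For every $M>0$ there are $\beta_0>0$ and $C$ such that the following holds whenever $0<\beta\le\beta_0$ and $\|z-u^\dagger\|\le M\beta$. Every minimizer satisfies $\|q^*-q^\dagger\|_{L^1}\le C\sqrt\beta$, but $G(r)>0$ for all $r\ge0$. If $z\in H^1(\Omega)$, in particular if $z=u^\dagger$, then (3.3) holds.*

The second theorem locates the thresholds for the norm, the gap and the penalty.

**Theorem 4.2.** *Assume (4.1), and let $Y$ be as in section 1. There is a $z_1\in Y$ such that, for every sufficiently small $\beta>0$ and $z=u^\dagger+\beta z_1$, the unique minimizer of $j$ is $q^\dagger$. For these data the following statements hold, with constants that may depend on $\beta$.*

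(a) *If $V$ is compactly embedded in $Y$, then $G(r)>0$ for all $r\ge0$.*

(b) *If $\|\cdot\|_Y$ is equivalent to $\|\cdot\|_V$ on $V$, then $\mathcal L_r$ has a saddle-point for all large $r$.*

(c) *If $Y=L^2(\Omega)$, then $cr^{-2}\le G(r)\le Cr^{-2}$ for $r\ge1$.*

(d) *If $Y=L^2(\Omega)$ and the last term of (1.3) is replaced by $\frac r2\|e(q,v)\|_V^\gamma$ with $\gamma>1$, then a saddle-point exists for some $r$ if and only if $\gamma\le4/3$.*

Both theorems rest on a variational source inequality. Its proof combines a calibration of $\Sigma$ with localized forms of the energy inequality of [15].

**Lemma 4.3.** *Under (4.1) there is a $g\in C_c^\infty(\Omega)$ such that $p=R(q^\dagger)g$ is Lipschitz, $N_p\ne0$ on $\Sigma$, and for all $q\in K$,*
$$TV(q)-TV(q^\dagger)-(g,u(q)-u^\dagger)\ge c\int_\Omega|q-q^\dagger|\,|\rho|\,dx-C\|u(q)-u^\dagger\|^2.\tag{4.2}$$

*Proof.* Put
$$m=q-q^\dagger,\qquad w=u(q)-u^\dagger,\qquad\tilde u=u^\dagger-u^\dagger|_\Sigma,\qquad U=q^\dagger\tilde u .$$
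Then $m\rho\le0$ and $\nabla U=q^\dagger\nabla u^\dagger$. Hence $-\Delta U=f$, and $U$ is smooth in $\Omega$.

By (4.1), a thin neighborhood $\mathcal O$ of $\Sigma$ is foliated by closed level surfaces of $U$. In it, $|\nabla U|\ge c$ and $U/\rho$ is smooth and nonzero. Fix $\delta$ with $\mathcal N_{2\delta}\Subset\mathcal O$. The state equations give, for all $\phi\in V$,
$$(q\nabla w+m\nabla\tilde u,\nabla\phi)=0,\tag{4.3}$$
$$I(\phi):=(m\nabla(\tilde u+w),\nabla\phi)=-(q^\dagger\nabla\phi,\nabla w).$$
We construct $p$ from three test functions, one at the interface and one on each side of it.

Choose $\zeta\in C_c^\infty(\mathcal N_\delta)$ so that $\zeta U=\sqrt{\alpha_1\alpha_2H}\,(\rho-\kappa\rho^2)$ near $\Sigma$, where $\kappa$ is fixed below. Let $\phi_0=\zeta^2\tilde u$. Adding (4.3) with $\phi=\zeta^2w$ to $I(\phi_0)$, we get
$$I(\phi_0)=\int\big\{q|\nabla(\zeta w)|^2+2m\nabla(\zeta\tilde u)\cdot\nabla(\zeta w)+m|\nabla(\zeta\tilde u)|^2\big\}-\int|\nabla\zeta|^2(qw^2+2m\tilde uw+m\tilde u^2).$$
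Completing the square bounds the expression in braces from below by
$$\Big(m-\frac{m^2}q\Big)|\nabla(\zeta\tilde u)|^2=\frac m{qq^\dagger}|\nabla(\zeta U)|^2\ge\frac m{\alpha_1\alpha_2}|\nabla(\zeta U)|^2 .$$
The last inequality holds because $m\ge0$ and $qq^\dagger\le\alpha_1\alpha_2$ in $\omega$, while both inequalities are reversed outside. The second integral is at most $C\|w\|^2+C\int_{\mathcal N_\delta}|m|\rho^2$.

The field $X$ of (3.7) satisfies $|X|\le1$ and $X=n$ on $\Sigma$. Hence
$$TV(q)-TV(q^\dagger)\ge\int_{\Omega\setminus\mathcal N_\delta}|Dq|-\int m\operatorname{div}X .$$
The function $|\nabla(\zeta U)|^2/(\alpha_1\alpha_2)-\operatorname{div}X$ vanishes on $\Sigma$, and its normal derivative there is $-4\kappa H-\partial_n\Delta\rho$. Fix $\kappa$ so that this derivative is at most $-2$. For a small $\delta_1\in(0,\delta)$ and $S=\{\delta_1\le|\rho|\le2\delta\}$, we obtain
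$$TV(q)-TV(q^\dagger)+I(\phi_0)\ge\int_{\Omega\setminus\mathcal N_\delta}|Dq|+\int_{\mathcal N_{\delta_1}}|m||\rho|-C_1\int_S|m|-C\|w\|^2.\tag{4.4}$$

To control the integral over $S$, let $\zeta_\pm\in C_c^\infty(\mathcal O\cap\{\pm\rho>0\})$ be functions of $U$ that equal $1$ on $S\cap\{\pm\rho>0\}$. There are $\phi_\pm\in C_c^\infty(\Omega)$ with $\nabla\phi_\pm=\zeta_\pm^2\nabla\tilde u$. Testing (4.3) with $\zeta_\pm^2w$ gives
$$0=\int\big\{q|\nabla(\zeta_\pm w)|^2-qw^2|\nabla\zeta_\pm|^2+m\nabla\tilde u\cdot\nabla(\zeta_\pm^2w)\big\}.$$
We add these identities to $I(\phi_-)$ and $-I(\phi_+)$, respectively. The first sum is
$$\begin{aligned}I(\phi_-)&=\int\big\{q|\nabla(\zeta_-w)|^2+2m\zeta_-\nabla\tilde u\cdot\nabla(\zeta_-w)+m\zeta_-^2|\nabla\tilde u|^2-qw^2|\nabla\zeta_-|^2\big\}\\&\ge\int\frac{q^\dagger}q|m|\,\zeta_-^2|\nabla\tilde u|^2-C\|w\|^2 .\end{aligned}$$
The second gives
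$$\begin{aligned}-I(\phi_+)&\ge\int\big\{|m|\zeta_+^2|\nabla\tilde u|^2+2m\zeta_+w\nabla\tilde u\cdot\nabla\zeta_+\big\}-C\|w\|^2\\&\ge\frac12\int|m|\,\zeta_+^2|\nabla\tilde u|^2-C\|w\|^2 .\end{aligned}$$
Thus $I(\phi_--\phi_+)\ge c\int_S|m|-C\|w\|^2$.

Set $p=\phi_0+\Lambda(\phi_--\phi_+)$ and $g=-\nabla\cdot(q^\dagger\nabla p)$, so that $I(p)=-(g,w)$. Since $q^\dagger\nabla\phi_0=\nabla(\zeta^2U)$, we have $g\in C_c^\infty(\Omega)$ and $N_p=\zeta^2\partial_nU\ne0$. For large $\Lambda$, (4.4) holds with $p$ in place of $\phi_0$ and $+1$ in place of $-C_1$.

Each component of $\Omega\setminus\overline{\mathcal N_\delta}$ meets $S$ in a set of positive measure, and $Dm=Dq$ there. The Poincaré inequality in BV therefore gives
$$\int_{\Omega\setminus\mathcal N_\delta}|m|\le C\int_{\Omega\setminus\mathcal N_\delta}|Dq|+C\int_S|m| .$$
This proves (4.2). ∎

We keep the notation of this proof. Since $m$ is bounded, $\|m\|_{L^1}\le Ct+t^{-1}\int|m||\rho|$ for all $t>0$. Optimizing in $t$ gives
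$$\|m\|_{L^1}^2\le C\int_\Omega|m||\rho|.\tag{4.5}$$

*Proof of Theorem 4.1.* Take $q=q^*$. For small $\beta$, the inequality $j(q^*)\le j(q^\dagger)$ together with (4.2) and (4.5) implies
$$\tfrac14\|w\|^2+c\beta\|m\|_{L^1}^2\le(M+\|g\|)\,\beta\,\|w\| .$$
Hence $\|u(q^*)-z\|\le(5M+4\|g\|)\beta$ and $\|m\|_{L^1}\le C\sqrt\beta$. Theorem 3.1 applies once $\beta$ is small enough. ∎

*Proof of Theorem 4.2.* Define $z_1$ by $(z_1,\phi)_Y=(g,\phi)$ for all $\phi\in Y$. For small $\beta$, (4.2) yields
$$\begin{aligned}j(q)-j(q^\dagger)&=\tfrac12\|w\|_Y^2+\beta\{TV(q)-TV(q^\dagger)-(g,w)\}\\&\ge\tfrac14\|w\|_Y^2+c\beta\int|m||\rho| .\end{aligned}\tag{4.6}$$
Thus $q^\dagger$ is the unique minimizer. Moreover,
$$\lambda(q^\dagger)=\beta p,\qquad\|\lambda(q)-\beta R(q)g\|_V\le C\|w\|_Y,\tag{4.7}$$
$$(q\nabla(R(q)g-p),\nabla\phi)=-(m\nabla p,\nabla\phi)\qquad\forall\phi\in V.\tag{4.8}$$

(a) Take $q=(q^\dagger)^s$ with $X$ from (3.7). Then $\|w\|\le C|s|$ by Lemma 2.2, and $\|w\|_V^2\le C|s|$ by (4.3). Compactness gives $\|w\|_Y\le\epsilon\|w\|_V+C_\epsilon\|w\|$ for every $\epsilon>0$. Hence $\|w\|_Y^2=o(s)$.

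By (2.4) and Lemma 2.2(a), the expression in braces in (4.6) is linear in $s$ up to $O(s^2)$. By (4.2) it is at least $-Cs^2$ for both signs of $s$, so it is $O(s^2)$. Lemma 3.4, applied to constant sequences, gives
$$\lim_{s\downarrow0}\frac1s\|R(q)g-p\|_V^2=\Big(\frac1{\alpha_1}-\frac1{\alpha_2}\Big)^2\int_\Sigma N_p^2>0 .$$
Together with (4.7), this shows that for small $s>0$,
$$D((q^\dagger)^s)^2\ge cs,\qquad j((q^\dagger)^s)-j^*=o(s).\tag{4.9}$$
If $Y=L^2(\Omega)$, the last quantity is $O(s^2)$. Lemma 2.1 now proves (a) and the lower bound in (c).

(b) By construction, $\nabla p=\chi\nabla\tilde u+\tilde u\nabla(\zeta^2)$ with $\chi\in C_c^\infty(\mathcal O)$. By (4.3),
$$(m\nabla p,\nabla\phi)=-(q\nabla w,\nabla(\chi\phi))-\int m\phi\,\nabla\tilde u\cdot\nabla\chi+(m\tilde u\nabla(\zeta^2),\nabla\phi).$$
On each normal segment we have
$$\Big(\int|m|\,d\rho\Big)^2\le C\int|m||\rho|\,d\rho,\qquad\sup|\phi|^2\le C\int(\phi^2+|\partial_n\phi|^2)\,d\rho .$$
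Consequently
$$|(m\nabla p,\nabla\phi)|\le C\Big\{\|w\|_V+\Big(\int|m||\rho|\Big)^{1/2}\Big\}\|\phi\|_V .$$
Now (4.6)–(4.8) give $D(q)^2\le C(j(q)-j^*)$, and Lemma 2.1 provides the saddle-point.

(c) The functions $\nabla p$ and $m$ are bounded, and so is $\|w\|$. Hence (4.5)–(4.8) give
$$D(q)^2\le C(\|m\|_{L^1}+\|w\|)\le C(j(q)-j^*)^{1/2}.\tag{4.10}$$
By Lemma 2.1, $G(r)\le\sup_{t\ge0}(Ct/r-t^2)\le Cr^{-2}$.

(d) The identity (2.2) remains valid with the new last term. By (4.10), the modified Lagrangian at $\mu=\lambda(q^\dagger)$ is at least
$$j^*+cD(q)^4-D(q)\|e\|_V+\tfrac r2\|e\|_V^\gamma .$$
If $\gamma\le4/3$, then $\gamma/(\gamma-1)\ge4$. Since $D$ is bounded on $K$, Young's inequality shows that this expression is at least $j^*$ for large $r$. Thus $(q^\dagger,u^\dagger;\lambda(q^\dagger))$ is a saddle-point.

Now let $\gamma>4/3$, and let $\mu\in V$ be arbitrary. By (4.9), $\|\mu-\lambda(q)\|_V\ge c\sqrt s$ for $q=q^\dagger$ or for $q=(q^\dagger)^s$. For that $q$, choose $e$ in the direction of $\lambda(q)-\mu$ with norm $As^{3/2}$. The modified Lagrangian is then at most
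$$j^*+Cs^2-cAs^2+\tfrac12C_0A^2s^3+\tfrac r2A^\gamma s^{3\gamma/2}.$$
This is less than $j^*$ if we take $A$ large and then $s$ small. Hence there is no saddle-point. ∎

## 5. The discrete problem and the Uzawa algorithm

We finally transfer the gap to the numerical method of [9]. Let $Y=L^2(\Omega)$. For the discrete statements, let $\Omega$ be polyhedral and carry a regular family of triangulations.

Let $V_h\subset V$ and $K_h\subset K$ consist of the continuous piecewise linear functions. Define $e_h(q_h,v_h)\in V_h$ by (1.2) with $\phi\in V_h$. The discrete Lagrangian $L_r$ is obtained from (1.3) by replacing $e$ with $e_h$ and $TV$ with
$$TV_h(q_h)=\int_\Omega\sqrt{|\nabla q_h|^2+\delta(h)}\,dx,\qquad0<\delta(h)\to0 .$$
Let $j_h^*$ and $G_h(r)$ denote the discrete minimum value and gap.

**Theorem 5.1.** *Let $Y=L^2(\Omega)$ and $r\ge0$.*

(a) $\liminf_{h\to0}G_h(r)\ge G(r)$.

(b) *For any $\mu\in V$, every minimizer $(q,v)$ of $\mathcal L_r(\cdot,\cdot;\mu)$ satisfies*
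$$\|e(q,v)\|_V^2\ge\frac{2G(r)}{r+C_0}.$$
*The same holds for $L_r$, $e_h$ and $G_h$, with $\mu\in V_h$.*

*Proof.* (a) We use two facts from [9, Lemmas 3.3–3.5 and the proof of Theorem 3.2]. Neither involves the data term.

- Every $(q,v)\in K\times V$ is the limit in $L^1\times V$ of discrete pairs with $e_h(q_h,v_h)\to e(q,v)$ in $V$ and $\limsup TV_h(q_h)\le TV(q)$.
- If $q_h\to q$ in $L^1$, $v_h\rightharpoonup v$ in $V$ and $e_h(q_h,v_h)=0$, then $e(q,v)=0$.

Discrete minimizers are bounded in $BV\times V$, by comparison with the constant coefficient $\alpha_1$. The second fact and lower semicontinuity therefore give $\liminf j_h^*\ge j^*$.

Put $d_h(\mu)=\inf L_r(\cdot,\cdot;\mu)$, so that $d_h(0)\ge0$. The identity (2.2) holds for the Galerkin state and adjoint state, with the same $C_0$. Applied to $q=\alpha_1$, it shows that
$$d_h(\mu)\le C-\frac{\|\mu-\lambda_h(\alpha_1)\|_V^2}{2(r+C_0)} .$$
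Hence multipliers $\mu_h$ with $d_h(\mu_h)\ge\sup d_h-h$ are bounded. Along any subsequence with $\mu_h\rightharpoonup\mu$, the first fact gives $\limsup d_h(\mu_h)\le\mathcal L_r(q,v;\mu)$ for all $(q,v)$. Therefore $\limsup_{h\to0}\sup d_h\le j^*-G(r)$, which proves (a).

(b) In (2.2), replace $v$ by $u(q)+t(v-u(q))$ and differentiate at $t=1$. This gives
$$(\mu-\lambda(q),e)_V=-\|v-u(q)\|^2-r\|e\|_V^2 .$$
Substituting into (2.2), we find
$$j^*-G(r)\ge\mathcal L_r(q,v;\mu)\ge j^*-\tfrac12(r+C_0)\|e\|_V^2 .$$
The discrete case is identical. ∎

Uzawa Algorithm 1 of [9] computes a minimizer $(q^i,v^i)$ of $L_r(\cdot,\cdot;\lambda^i)$ and sets $\lambda^{i+1}=\lambda^i+\tau_i\,e_h(q^i,v^i)$, where the steps $\tau_i$ are bounded below by a positive constant. Theorems 3.1 and 5.1 have the following consequence.

**Corollary 5.2.** *Assume the hypotheses of Theorem 3.1 or of Theorem 4.1, with $z\in H^1(\Omega)$. There is a $c>0$ such that, for every $r\ge0$ and all $h$ below some $h_0(r)>0$, the functional $L_r$ has no saddle-point and*
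$$\|e_h(q^i,v^i)\|_V\ge c(1+r)^{-3/2}$$
*for every $i$, every initial multiplier and every choice of steps. In particular, the multipliers do not converge, and no accumulation point of the iterates satisfies the discrete state equation.*

*Remark.* The corollary does not exclude convergence on a fixed mesh once $r$ is large enough. It shows that any such $r$ must tend to infinity as $h\to0$. We make no claim about inexact inner iterations. Nor do we treat $d=1$, the setting of the experiments in [9], where interfaces have no curvature.

## References

[1] A. Alalabi, L. Bociu, and P. Manns, *Optimizing the principal coefficient of elliptic equations using $L^p$-regularity, $p<\infty$*, arXiv:2606.17788, 2026.

[2] L. Ambrosio and G. Buttazzo, *An optimal design problem with perimeter penalization*, Calc. Var. Partial Differential Equations, 1 (1993), pp. 55–69.

[3] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, Oxford, 2000.

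[4] E. Bombieri, E. De Giorgi, and E. Giusti, *Minimal cones and the Bernstein problem*, Invent. Math., 7 (1969), pp. 243–268.

[5] A. Chambolle, V. Duval, G. Peyré, and C. Poon, *Geometric properties of solutions to the total variation denoising problem*, Inverse Problems, 33 (2017), 015002.

[6] A. Chambolle and M. Łasica, *Inclusion and estimates for the jumps of minimizers in variational denoising*, arXiv:2312.01900, 2023.

[7] T. F. Chan and X.-C. Tai, *Identification of discontinuous coefficients in elliptic problems using total variation regularization*, SIAM J. Sci. Comput., 25 (2003), pp. 881–904.

[8] T. F. Chan and X.-C. Tai, *Level set and total variation regularization for elliptic inverse problems with discontinuous coefficients*, J. Comput. Phys., 193 (2004), pp. 40–66.

[9] Z. Chen and J. Zou, *An augmented Lagrangian method for identifying discontinuous parameters in elliptic systems*, SIAM J. Control Optim., 37 (1999), pp. 892–910.

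[10] M. Chipot, D. Kinderlehrer, and G. Vergara Caffarelli, *Smoothness of linear laminates*, Arch. Rational Mech. Anal., 96 (1986), pp. 81–96.

[11] E. Giusti, *Minimal Surfaces and Functions of Bounded Variation*, Birkhäuser, Boston, 1984.

[12] F. Hettlich and W. Rundell, *The determination of a discontinuity in a conductivity from a single boundary measurement*, Inverse Problems, 14 (1998), pp. 67–82.

[13] J. A. Iglesias, G. Mercier, and O. Scherzer, *A note on convergence of solutions of total variation regularized linear inverse problems*, Inverse Problems, 34 (2018), 055011.

[14] K. Ito and K. Kunisch, *The augmented Lagrangian method for parameter estimation in elliptic systems*, SIAM J. Control Optim., 28 (1990), pp. 113–136.

[15] H. Kang, J. K. Seo, and D. Sheen, *The inverse conductivity problem with one measurement: Stability and estimation of size*, SIAM J. Math. Anal., 28 (1997), pp. 1389–1405.

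[16] F.-H. Lin, *Variational problems with free interfaces*, Calc. Var. Partial Differential Equations, 1 (1993), pp. 149–168.

[17] L. K. Nielsen, X.-C. Tai, S. I. Aanonsen, and M. Espedal, *A binary level set model for elliptic inverse problems with discontinuous coefficients*, Int. J. Numer. Anal. Model., 4 (2007), pp. 74–99.

[18] O. Pantz, *Sensibilité de l'équation de la chaleur aux sauts de conductivité*, C. R. Math. Acad. Sci. Paris, 341 (2005), pp. 333–337.

[19] R. T. Rockafellar, *Augmented Lagrange multiplier functions and duality in nonconvex programming*, SIAM J. Control, 12 (1974), pp. 268–285.

[20] I. Tamanini, *Regularity Results for Almost Minimal Oriented Hypersurfaces in $\mathbb R^n$*, Quaderni del Dipartimento di Matematica dell'Università di Lecce, 1984; see also J. Reine Angew. Math., 334 (1982), pp. 27–39.
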